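# SHARP RATES FOR NONPARAMETRIC HETEROGENEITY TESTING WITH FEW BITS PER SUB-POPULATION

Claude

*Autonomous unpublished manuscript*

Lu, Cheng and Liu (2016) test whether $s$ sub-populations of size $n$ share one varying coefficient. Their theory confines $s$ to a window of growth rates, and their test exchanges entire fitted functions. We determine the minimax separation rate of this problem, up to constants, for all $n,s\ge2$ when each sub-population sends a single message of $b$ bits. The lower bound holds for every $b$. The upper bound needs $b$ to exceed a constant, or a multiple of $\log\log s$ when $s$ is extremely large. The rate is a sum of three terms: the unconstrained rate and two distinct costs of communication. For kernels of smoothness $m$, the message length needed to reach the unconstrained rate falls to a constant at $s\asymp n^{4m/(2m+1)}$.

## 1. Introduction

Data gathered at many sites seldom come from a single population, and one would like to know whether the sites can be pooled before moving their data. Lu, Cheng and Liu (2016), henceforth LCL, pose this question in a varying coefficient model. The $j$-th sub-population holds $n$ observations from

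$$Y=g_{0j}(X)+Z\beta_{0j}(X)+\epsilon,\qquad j=1,\dots,s, \tag{1.1}$$

where the slopes belong to a reproducing kernel Hilbert space (RKHS). LCL take the intercepts to be equal, which we do not need. The central hypothesis is

$$H_0:\ \beta_{01}=\cdots=\beta_{0s}, \tag{1.2}$$

with the common slope unspecified.

Theorems 4.1 and 4.2 of LCL concern the level and power of a penalized likelihood ratio test of (1.2), assembled from fits computed in parallel. Their rates require $s$ to be neither too small nor too large; for cubic splines, $s$ must lie between $n^{1/5}$ and $n^{8/9}$. They give no lower bound for growing $s$, and they do not limit what is transmitted.

This paper removes both restrictions on $s$ and finds the best possible rate as a function of the number of bits sent. We measure heterogeneity by

$$\Delta=\frac1s\sum_{j=1}^s\|\beta_{0j}-\bar\beta\|_2^2,\qquad \bar\beta=\frac1s\sum_{j=1}^s\beta_{0j}.$$

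Suppose that each sub-population sends $b$ bits to a center, and that all parties share a random seed. For a kernel with eigenvalues $\mu_k\asymp k^{-2m}$, the smallest detectable $\Delta$ has order

$$(n\sqrt s)^{-\frac{4m}{4m+1}}+\frac{n^{-\frac{2m}{2m+1}}}{\sqrt{sb}}+(ns\sqrt b)^{-\frac{2m}{2m+1}}. \tag{1.3}$$

There are no logarithmic losses, and each term dominates in some range. The general theorem also covers finite rank and exponentially decaying kernels. It allows heteroscedastic noise with six moments, intercepts without smoothness, and heterogeneity confined to one sub-population.

The first term of (1.3) is the rate one expects from dense multichannel detection in Gaussian white noise; see Ingster and Lepski (2003), Gayraud and Ingster (2012) and Kotekal and Gao (2023). We claim no novelty for its form. Limits on the number of machines in divide-and-conquer testing, with one regression function common to all machines, are due to Shang and Cheng (2017) and Liu, Shang and Cheng (2018). Jiménez-Gamero and Franco-Pereira (2021) compare many functional means without a communication constraint.

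Under bit constraints, the closest work is Szabó, Vuursteen and van Zanten (2023); see also Acharya, Canonne and Tyagi (2020) and Canonne and Nimitt (2026). There every machine observes the same signal, and the null says that it is zero. For a signal in $\mathbb R^d$ with shared randomness, Szabó et al. obtain the squared rate
$$\frac{\sqrt d}{ns}\min\Big\{\sqrt{d/(b\wedge d)},\sqrt s\Big\}.$$
Its intermediate regime has the form of our third term. Our second term has no counterpart there, because under (1.2) the signal is unknown and machines must be compared with each other. For two parties, related comparisons are studied by Andoni, Malkin and Nosatzki (2019) for discrete distributions, and by Hadar, Liu, Polyanskiy and Shayevitz (2019) for correlations. Our lower bound uses an inequality from the latter paper. To our knowledge, the rate (1.3) and the test attaining it are new.

Section 2 gives background. Section 3 introduces the assumptions, the local estimates and two scalar codes. Section 4 contains the test and the main theorems, and Section 5 treats three kernel families. Proofs are in Appendices A–C.

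**Notations:** Put $N=ns$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm, and $x_J$ for the restriction of a vector to an index set $J$. A bar denotes an average over sub-populations. Constants, including those in $\lesssim$ and $\asymp$, depend only on the error probability $\alpha$ and the constants in Section 3.1. They never depend on $n,s,b$. Information is measured in nats.

## 2. Background

2.1. *Reproducing Kernel Hilbert Space.* Let $X\sim\mathbb P$. Let the kernel have eigenvalues $1=\mu_1\ge\mu_2\ge\cdots\ge0$ and $L^2(\mathbb P)$-orthonormal eigenfunctions $\phi_k$, all known. Its RKHS $\mathcal H$ consists of the functions $\beta=\sum_k\theta_k\phi_k$ with $\|\beta\|_{\mathcal H}^2=\sum_k\theta_k^2/\mu_k<\infty$. For $t\ge1$ define

$$d(t)=\max\{k:\mu_k\ge k/t\},\qquad e(t)=d(t)/t,$$
$$D(t)=\max\{k:\mu_k\ge \sqrt k/t\},\qquad \psi(t)=\sqrt{D(t)}/t.$$

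Here $e(t)$ and $\psi(t)$ are the usual squared rates of estimation and testing at sample size $t$. The functions $d\le D$ are nondecreasing, and the definitions give

$$\mu_{d(t)+1}\le2e(t),\qquad \mu_{D(t)+1}\le\sqrt2\,\psi(t),\qquad \max_k\big(\mu_k\wedge \sqrt k/t\big)\le\sqrt2\,\psi(t). \tag{2.1}$$

We abbreviate
$$d_0=d(n),\qquad v=e(n)=d_0/n,\qquad D_*=D(n\sqrt s).$$

2.2. *Tests with $b$ Bits.* A *$b$-bit test* uses a random element $\mathcal R$, independent of the data and known to all parties. Sub-population $j$ sends $M_j\in\{0,1\}^b$, a function of its own data and $\mathcal R$. The decision is a function of $(M_1,\dots,M_s,\mathcal R)$. These functions may be arbitrary measurable maps.

## 3. Local Estimation and Coding

3.1. *Model Assumptions.*

**Assumption 3.1** (Covariate and Noise). The observations are independent, and identically distributed within each sub-population. The law of $(X,Z)$ is common and known. The variable $Z$ is independent of $X$, with $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $|Z|\le c_z$. Moreover,
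$$\|g_{0j}\|_{\sup}\le c_\epsilon,\qquad \mathbb E[\epsilon\mid X,Z]=0,\qquad \mathbb E[\epsilon^6\mid X,Z]\le c_\epsilon^6.$$
The conditional law of $\epsilon$ is unknown and may depend on $j$.

**Assumption 3.2** (Kernel and Slopes). We have $\sum_k\mu_k\le c_K$, $\sup_k\|\phi_k\|_{\sup}\le c_\phi$ and $\max_j\|\beta_{0j}\|_{\mathcal H}^2\le\zeta$.

It follows that $\|\beta\|_{\sup}\le c_\phi\sqrt{c_K}\|\beta\|_{\mathcal H}$ on $\mathcal H$. Also $\mu_k\le c_K/k$, so $d_0\le\sqrt{c_Kn}$.

**Assumption 3.3** (Spectral Tail). For some $c_\mu,\kappa>0$, we have $\mu_k\le c_\mu v(d_0/k)^{1+\kappa}$ for all $k>d_0$.

By (2.1), this holds uniformly in $n$ whenever $k^{1+\kappa}\mu_k$ is nonincreasing up to a constant factor. Each family in Section 5 has that property.

The *Gaussian sub-model* is the case $g_{0j}=0$ and $\epsilon\sim N(0,\sigma^2)$, independent of $(X,Z)$. Here $\sigma>0$ is a known constant with $15\sigma^6\le c_\epsilon^6$.

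3.2. *Local Estimates.* Our squared separation rate is

$$\eta^2=\psi(n\sqrt s)+\frac{e(n)}{\sqrt{sb}}+e(N\sqrt b). \tag{3.1}$$

Let $d_1=D_*\wedge d(N\sqrt b)$. Then $d_1\ge d_0$, and (2.1) yields

$$\frac{\sqrt{d_1}}{n\sqrt s}\le\eta^2,\qquad \frac{d_1}{N\sqrt b}\le\eta^2,\qquad \mu_{d_1+1}\le2\eta^2. \tag{3.2}$$

We call $J_0=\{1,\dots,d_0\}$ the low frequencies and $H=\{d_0+1,\dots,d_1\}$ the high frequencies.

Sub-population $j$ averages the vector $(YZ\phi_k(X))_{k\le d_1}$ over two disjoint sets of $\lfloor n/2\rfloor$ observations. Call the results $A_j$ and $A_j'$. Let $\theta_j$ contain the first $d_1$ coefficients of $\beta_{0j}$, and put
$$\Gamma_j=\langle A_{j,H},A'_{j,H}\rangle,\qquad \lambda=v+\sqrt{d_1}/n.$$

**Lemma 3.4.** The following statements hold.

1. $\mathbb EA_j=\theta_j$ and $\|\operatorname{Cov}(A_j)\|\lesssim1/n$.
2. $\mathbb E\|(A_j-\theta_j)_J\|^6\lesssim(|J|/n)^3$ for every $J$.
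3. $\mathbb E\Gamma_j^2\lesssim\lambda^2$ and $\mathbb E\Gamma_j^4\lesssim\lambda^4(1+d_1/n^2)$.

The intercept is never estimated, since multiplication by $Z$ removes it in expectation.

3.3. *Two Unbiased Codes.* The first code conveys a real number $x$ with one bit. Fix a scale $h>0$ and draw a shared $U$ with density $\frac12(1+|u|)^{-2}$. From the bit $\mathbb 1\{U<x/h\}$, the center computes
$$Q_h(x)=2h(1+|U|)^2\big(\mathbb 1\{U<x/h\}-\mathbb 1\{U<0\}\big).$$

The second code compares numbers $x,y$ held by different parties. Given a width $w$ and a shared $U'$ uniform on $[0,1]$, they send
$$\lfloor x/w+U'\rfloor \bmod 4\qquad\text{and}\qquad\lfloor y/w+U'\rfloor \bmod 4.$$
These two-bit codes *clash* if they differ by $2$ modulo $4$. A clash forces $|x-y|>w$. Define
$$F(u)=\big(1-\operatorname{dist}(u,2+4\mathbb Z)\big)_+,\qquad c_F=\int_1^\infty F(u)u^{-3}\,du.$$
When $w$ is itself shared and random, with density $(1+w)^{-2}$ on $(0,\infty)$, the center computes
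$$S(x,y)=c_F^{-1}w(1+w)^2\,\mathbb 1\{\text{clash}\}.$$

**Lemma 3.5.** For a fixed width $w$, a clash has probability $F((x-y)/w)$. Moreover,
$$\mathbb EQ_h(x)=x,\qquad \mathbb EQ_h(x)^2\lesssim h^2+|x|^3/h,$$
$$\mathbb ES(x,y)=(x-y)^2,\qquad \mathbb ES(x,y)^2\lesssim1+|x-y|^5.$$

Randomized one-bit estimation is well established; see Luo (2005) and, for multiscale schemes, Lau and Scarlett (2026). Dithered modular quantizers appear in Boufounos (2012) and Mayekar, Suresh and Tyagi (2021). Here the random width makes the estimate of a squared difference exactly unbiased, with a variance that does not depend on the common location.

## 4. Heterogeneity Testing

4.1. *The Test.* With unlimited communication we would use

$$T^\circ=\frac1s\sum_{j=1}^s\langle A_j-\bar A,A_j'-\bar A'\rangle=V(x^+)-V(x^-)+\bar\Gamma-\langle\bar A_H,\bar A'_H\rangle. \tag{4.1}$$

Here $x_j^\pm=\frac12(A_j\pm A_j')_{J_0}$ and $V(x)=s^{-1}\sum_j\|x_j-\bar x\|^2$.

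At low frequencies the common slope can be much larger than the noise, so we encode differences. At high frequencies it is at most of the order of the noise, so the local products and the product of the means can be encoded separately.

Let $q_0,C_0,C_1$ be constants, chosen in Appendix B, and set
$$q=\lfloor b/22\rfloor,\qquad \ell=\lceil\log_2(2+D_*/n^2)\rceil.$$
All random draws below are part of $\mathcal R$, and are independent unless stated otherwise.

**Step 1.** (Screening) Draw $\omega\sim N(0,I_{d_0})$ and one dither $U'$. Every sub-population sends the two-bit code of $\langle\omega,A_{j,J_0}\rangle$ at width $w_*=C_0s^{1/6}\sqrt v$. Repeat this $q_0$ times. Raise an alarm if two codes clash in some repetition.

**Step 2.** (Low Frequencies) For $x=x^+$, draw a uniform permutation $\pi$ of $\{1,\dots,s\}$ and vectors $\omega_j\sim N(0,I_{d_0})$. Using a fresh width and dither for each $j$, the center obtains
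$$\frac v{2s}\sum_{j=1}^sS\Big(\frac{\langle\omega_j,x_j\rangle}{\sqrt v},\frac{\langle\omega_j,x_{\pi(j)}\rangle}{\sqrt v}\Big).$$
Let $\widehat V^+$ be the average of $q$ repetitions. Define $\widehat V^-$ in the same way from $x^-$.

**Step 3.** (Local Products) Let $\Lambda_j$ be the smallest of $2\lambda,4\lambda,\dots,2^\ell\lambda$ that is at least $|\Gamma_j|$, or $2^\ell\lambda$ if there is none. Sub-population $j$ sends $\Lambda_j$ and the bits for $q$ copies of $Q_{\Lambda_j}(\Gamma_j)$. Let $\widehat\Gamma$ be the average of all $sq$ copies.

**Step 4.** (Product of the Means) If $H$ is empty, put $\widehat\Xi=0$. Otherwise let $L=\lceil\log_2(d_1/d_0)\rceil$, and for $1\le l\le L$ put
$$J_l=H\cap(2^{l-1}d_0,2^ld_0],\qquad v_l=2^lv,\qquad \gamma_l=2^{-(1+\kappa)l}v+v_l/s.$$
Define probabilities $p_l$ summing to one, and integers $K_l$, by
$$p_l\propto2^{-\kappa l/2}+2^{-(L-l)/2},\qquad K_l=\lceil sqp_l\gamma_l/v_l\rceil.$$
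Draw directions $\omega_{lk}\sim N(0,I_{|J_l|})$ for $k\le K_l$.

Each sub-population does the following $q$ times. It draws a label $(l,k)$ with probability $p_l/K_l$, and sends the bit for $Q_{\sqrt{v_l}}(\langle\omega_{lk},A_{j,J_l}\rangle)$. Let $\widehat a_{lk}$ be $K_l/(sqp_l)$ times the sum of all decoded values with label $(l,k)$. Construct $\widehat a'_{lk}$ from the $A_j'$, with the same directions but fresh labels and dithers. Put
$$\widehat\Xi=\sum_{l=1}^L\frac1{K_l}\sum_{k=1}^{K_l}\widehat a_{lk}\widehat a'_{lk}.$$

**Decision.** Reject $H_0$ if there is an alarm, or if
$$T:=\widehat V^+-\widehat V^-+\widehat\Gamma-\widehat\Xi>C_1\eta^2.$$

The four steps use $2q_0$, $8q$, $\lceil\log_2\ell\rceil+q$ and $2q$ bits per sub-population. Hence this is a $b$-bit test, with $q\asymp b$, provided that

$$b\ge b_0+2\log_2\ell,\qquad b_0:=4q_0+22. \tag{4.2}$$

The right side is bounded when $D_*\lesssim n^2$. Since $D_*^{3/2}\le c_Kn\sqrt s$, it is always $O(\log\log(s+16))$.

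4.2. *Minimax Separation Rate.* The first theorem bounds both errors of this test in finite samples.

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 hold, and fix $\alpha\in(0,1)$. There are constants $q_0,C_0,C_1,C$ such that, for all $n,s\ge2$ and all $b$ satisfying (4.2),
$$\sup_{H_0}\Pr(\text{reject})\le\alpha,\qquad \sup_{\Delta\ge C\eta^2}\Pr(\text{accept})\le\alpha.$$

The second theorem shows that no encoding improves the rate.

**Theorem 4.2.** Under the same assumptions there is a constant $c>0$ such that, for all $n,s\ge2$ and $b\ge1$, every $b$-bit test satisfies
$$\sup_{H_0}\Pr(\text{reject})+\sup_{\Delta\ge c\eta^2}\Pr(\text{accept})\ge1-\alpha.$$
With $\psi(n\sqrt s)$ in place of $\eta^2$, this holds for every test based on the entire data. If $D_*\log(2D_*)\le n$, both statements remain true within the Gaussian sub-model.

The suprema range over all distributions allowed by the assumptions. Taking $b$ large shows that the unconstrained minimax rate is $\psi(n\sqrt s)$ for every $n,s\ge2$. Taking $s=2$ gives the pairwise test of LCL, with no help from other sub-populations.

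**Remark 4.3.** LCL measure heterogeneity through successive differences. Put
$$\Delta^*=\sum_{j<s}\|\beta_{0j}-\beta_{0(j+1)}\|_2^2\le4s\Delta.$$
Both theorems hold with $\Delta^*/s$ in place of $\Delta$, by this inequality and (C.1). For $\mu_k\asymp k^{-2m}$, the unconstrained threshold for $\Delta^*$ is therefore $s^{(2m+1)/(4m+1)}n^{-4m/(4m+1)}$.

This is larger, by a factor $s^{1/(4m+1)}$, than the squared rate displayed after Theorem 4.2 of LCL. For $m\ge1$ and large $\zeta$, no test can attain that displayed rate; see Appendix C.5. The discrepancy appears to come from counting the regularization bias once instead of $s-1$ times.

**Remark 4.4.** The critical value depends on the constants in the assumptions. It controls the level in finite samples, but is not a quantile of a limiting null law. We do not determine the rates for interactive protocols, for unknown smoothness, or without shared randomness.

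## 5. Examples

In each example, $b^*$ denotes the budget for which $\eta^2\lesssim\psi(n\sqrt s)$ is equivalent to $b\gtrsim b^*$. Subject to (4.2), this many bits are necessary and sufficient for the unconstrained rate.

5.1. *Polynomially Decaying Kernel.* Let $\mu_k\asymp k^{-2m}$ with $m>1/2$. Then $d(t)\asymp t^{1/(2m+1)}$ and $D(t)\asymp t^{2/(4m+1)}$, so $\eta^2$ has order (1.3). Comparing its terms gives
$$b^*\asymp\max\Big\{1,\ \frac{n^{4m/(2m+1)}}{s},\ \frac{n^2}{s^{4m}}\Big\}^{1/(4m+1)}.$$
Condition (4.2) asks only for a constant when $s\lesssim n^{8m}$. For cubic splines, where $m=2$, we obtain the following.

| Number of sub-populations | Bits necessary and sufficient, up to constants |
|---|---|
| $2\le s\le n^{2/35}$ | $n^{2/9}s^{-8/9}$ |
| $n^{2/35}\le s\le n^{8/5}$ | $n^{8/45}s^{-1/9}$ |
| $n^{8/5}\le s\le n^{16}$ | $1$ |

For still larger $s$, order $\log\log s$ bits suffice. This is a counterpart of what LCL call the blessing of aggregation. A large $s$ is not needed for rate-optimal power, but it makes that power cheaper to obtain.

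5.2. *Finite Rank Kernel.* Let the rank be $r$, with $\mu_r\ge r/n$. Then $d(t)=D(t)=r$ for $t\ge n$, and
$$\eta^2\asymp\frac r{n\sqrt{s(b\wedge r)}},\qquad b^*\asymp r.$$
Assumption 3.3 is vacuous here, so $r$ may grow as long as Assumption 3.2 holds.

5.3. *Exponentially Decaying Kernel.* Let $\mu_k\asymp\exp(-c_ek^p)$ with $c_e,p>0$. Then $d(t)\asymp D(t)\asymp(\log t)^{1/p}$ for $t\ge2$. The third term of (3.1) is absorbed by the other two, and
$$\eta^2\asymp\frac{(\log N)^{1/(2p)}}{n\sqrt s}+\frac{(\log n)^{1/p}}{n\sqrt{sb}},\qquad b^*\asymp1\vee\Big(\frac{\log^2n}{\log N}\Big)^{1/p}.$$

## APPENDIX A: LOCAL ESTIMATES AND CODES

**A.1. Proof of Lemma 3.4.** The assumptions give $\mathbb E[YZ\mid X]=\beta_{0j}(X)$ and $\mathbb E[(YZ)^6\mid X]\lesssim1$. Hence $\mathbb EA_j=\theta_j$.

Drop the index $j$, and write $\xi=A-\theta$, $\xi'=A'-\theta$ and $f_u=\sum_ku_k\phi_k$. Then $\langle u,\xi\rangle$ is a centered average of $\lfloor n/2\rfloor$ copies of $YZf_u(X)$. Expanding its moments gives

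$$\mathbb E\langle u,\xi\rangle^2\lesssim\frac{\|u\|^2}n,\qquad \mathbb E\langle u,\xi\rangle^4\lesssim\frac{\|u\|^4}{n^2}+\frac{\mathbb Ef_u(X)^4}{n^3}. \tag{A.1}$$

This proves part 1. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\xi_k^6\lesssim n^{-3}$. Minkowski's inequality in $L^3$, applied to $\sum_{k\in J}\xi_k^2$, then proves part 2.

For part 3, restrict all vectors to $H$, so that
$$\Gamma=\|\theta\|^2+\langle\theta,\xi\rangle+\langle\theta,\xi'\rangle+\langle\xi,\xi'\rangle.$$
We have $\|\theta\|^2\le2\zeta v$, $\|f_\theta\|_{\sup}\lesssim1$ and $v\ge1/n$. Also $\mathbb Ef_u(X)^4\le\|f_u\|_{\sup}^2\|u\|^2$. By (A.1), the first three terms have fourth moments $O(v^4)$, and $\mathbb E\langle\xi,\xi'\rangle^2\lesssim d_1/n^2$.

For fixed $x$, the vector $u=(\phi_k(x))_{k\in H}$ satisfies $\|u\|^2\vee\|f_u\|_{\sup}\le c_\phi^2d_1$. Since $f_{\xi'}(x)=\langle u,\xi'\rangle$, (A.1) gives
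$$\mathbb Ef_{\xi'}(x)^4\lesssim(d_1/n)^2+(d_1/n)^3.$$
Applying (A.1) again, conditionally on $\xi'$, yields
$$\mathbb E\langle\xi,\xi'\rangle^4\lesssim\frac{d_1^2}{n^4}+\frac1{n^3}\Big(\frac{d_1^2}{n^2}+\frac{d_1^3}{n^3}\Big)\lesssim\frac{d_1^2}{n^4}\Big(1+\frac{d_1}{n^2}\Big).\qquad\square$$

**A.2. Proof of Lemma 3.5.** Direct integration gives $\mathbb EQ_h(x)=h\int_0^{x/h}du=x$ and
$$\mathbb EQ_h(x)^2=2h^2\int_0^{|x|/h}(1+u)^2du\lesssim h^2+|x|^3/h.$$

For the second code, put $u=(x-y)/w$. The fractional part of $y/w+U'$ is uniform. So the two integer parts differ by the integer $k$ with probability $(1-|u-k|)_+$. Summing over $k\in2+4\mathbb Z$ gives $F(u)$.

The function $F$ is even and vanishes on $[-1,1]$. With $z=|x-y|$, a change of variable gives
$$\mathbb ES=c_F^{-1}\int_0^\infty F(z/w)\,w\,dw=z^2,\qquad \mathbb ES^2\le c_F^{-2}\int_0^zw^2(1+w)^2dw\lesssim1+z^5.\qquad\square$$

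## APPENDIX B: PROOF OF THEOREM 4.1

The main step is to show that if

$$\max_j\|(\theta_j-\bar\theta)_{J_0}\|\le2w_*, \tag{B.1}$$

then, for a constant $C_2$ that depends on $C_0$,

$$\mathbb E(T-\Delta)^2\le C_2(\eta^4+\eta^2\Delta). \tag{B.2}$$

The screening step handles the case where (B.1) fails.

We use the following identity twice. For independent random vectors $x,y$ with means $m_x,m_y$ and covariances $\Sigma_x,\Sigma_y$, and a symmetric matrix $P$,

$$\operatorname{Var}(x^TPy)=m_y^TP\Sigma_xPm_y+m_x^TP\Sigma_yPm_x+\operatorname{tr}(P\Sigma_xP\Sigma_y). \tag{B.3}$$

**B.1. The Uncompressed Statistic.** We have $\mathbb ET^\circ=s^{-1}\sum_j\|\theta_j-\bar\theta\|^2$. Therefore
$$0\le\Delta-\mathbb ET^\circ\le\zeta\mu_{d_1+1}\le2\zeta\eta^2.$$
Stack the $A_j$ into a vector $A$, and likewise the $A'_j$. Then $T^\circ=s^{-1}A^TPA'$ for an orthogonal projection $P$ of rank $(s-1)d_1$. By (B.3) and Lemma 3.4,
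$$\operatorname{Var}T^\circ\lesssim\frac\Delta N+\frac{d_1}{n^2s}.$$
By (3.2), which also gives $1/N\le\eta^2$, we get $\mathbb E(T^\circ-\Delta)^2\lesssim\eta^4+\eta^2\Delta$. It remains to bound the coding error in each term of (4.1).

**B.2. Low Frequencies.** Condition on the data. Let $x$ be $x^+$ or $x^-$, and put $c_{ij}=\|x_i-x_j\|^2/v$. In one repetition of Step 2, the summands $S_j$ are independent given $\pi$. Lemma 3.5 and Gaussian moments give
$$\mathbb E[S_j\mid\pi]=c_{j\pi(j)},\qquad \mathbb E[S_j^2\mid\pi]\lesssim1+c_{j\pi(j)}^{5/2}.$$
The repetition therefore has mean $\frac v{2s^2}\sum_{i,j}c_{ij}=V(x)$.

By Hoeffding (1951), the variance of $\sum_jc_{j\pi(j)}$ is $(s-1)^{-1}$ times the sum of squares of the doubly centered array. It is thus at most $(s-1)^{-1}\sum_{i,j}c_{ij}^2$. Consequently, for any vector $x_0$,
$$\operatorname{Var}\Big(\sum_jS_j\Big)\lesssim\frac1s\sum_{i,j}(1+c_{ij}^{5/2})\lesssim\sum_j\Big(1+\frac{\|x_j-x_0\|^5}{v^{5/2}}\Big).$$

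Take $x_0=\bar\theta_{J_0}$ for $x^+$ and $x_0=0$ for $x^-$. Averaging over the data, and using Lemma 3.4 and then (B.1), we obtain
$$\begin{aligned}\mathbb E\big(\widehat V^\pm-V(x^\pm)\big)^2&\lesssim\frac{v^2}{sq}\Big(1+\frac1s\sum_j\frac{\|(\theta_j-\bar\theta)_{J_0}\|^5}{v^{5/2}}\Big)\\&\le\frac{v^2}{sq}\Big(1+\frac{8C_0^3\sqrt s\,\Delta}{v}\Big)\lesssim\eta^4+C_0^3\eta^2\Delta.\end{aligned}$$

**B.3. Local Products.** By construction,
$$\Lambda_j\le2\lambda+2|\Gamma_j|,\qquad \frac{|\Gamma_j|^3}{\Lambda_j}\le\Gamma_j^2+\frac{|\Gamma_j|^3}{2^\ell\lambda}.$$
Since $2^\ell\ge1+d_1/n^2$, Lemma 3.4 gives $\mathbb E|\Gamma_j|^3\lesssim2^\ell\lambda^3$. By Lemma 3.5, each decoded copy has second moment $O(\lambda^2)$. Given the data, the copies are independent and unbiased. Hence
$$\mathbb E(\widehat\Gamma-\bar\Gamma)^2\lesssim\frac{\lambda^2}{sq}\lesssim\frac{v^2}{sq}+\frac{d_1}{n^2s}\lesssim\eta^4.$$

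**B.4. Product of the Means.** Assume that $H$ is nonempty. Assumption 3.3 gives $\|\theta_{j,J_l}\|^2\lesssim2^{-(1+\kappa)l}v$. Since $|J_l|/n\le v_l$, Lemma 3.4 implies

$$\mathbb E\|A_{j,J_l}\|^3\lesssim v_l^{3/2},\qquad \mathbb E\|\bar A_{J_l}\|^2\lesssim\gamma_l. \tag{B.4}$$

Put $a_{lk}=\langle\omega_{lk},\bar A_{J_l}\rangle$, define $a'_{lk}$ similarly, and let $\Xi=\sum_{l,k}a_{lk}a'_{lk}/K_l$. Given the data, $\Xi$ has mean $\langle\bar A_H,\bar A'_H\rangle$ and variance at most $2\sum_l\|\bar A_{J_l}\|^2\|\bar A'_{J_l}\|^2/K_l$. The two halves of the data are independent, so

$$\mathbb E\big(\Xi-\langle\bar A_H,\bar A'_H\rangle\big)^2\lesssim\sum_l\gamma_l^2/K_l. \tag{B.5}$$

Now condition on both the data and the directions. The vectors $\widehat a$ and $\widehat a'$ are independent, with means $a$ and $a'$. Each is a sum of $sq$ independent vectors having at most one nonzero coordinate, and such a vector has a diagonal second moment matrix. Hence $\operatorname{Cov}(\widehat a)\preceq\operatorname{diag}(h_{lk})$, where Lemma 3.5 gives
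$$h_{lk}\lesssim\frac{u_l}s\sum_j\Big(1+\frac{|\langle\omega_{lk},A_{j,J_l}\rangle|^3}{v_l^{3/2}}\Big),\qquad u_l:=\frac{K_lv_l}{sqp_l}.$$
Define $h'_{lk}$ in the same way for $\widehat a'$. The conditional mean of $\widehat\Xi$ is $\Xi$. By (B.3), its conditional variance is at most
$$\sum_{l,k}K_l^{-2}\big(h_{lk}a_{lk}'^2+h'_{lk}a_{lk}^2+h_{lk}h'_{lk}\big).$$

For a standard normal vector $\omega$ and $0\le i,i'\le3$, Cauchy–Schwarz gives
$$\mathbb E|\langle\omega,x\rangle|^i|\langle\omega,y\rangle|^{i'}\lesssim\|x\|^i\|y\|^{i'}.$$
Integrate first over the directions and then over the independent halves, using (B.4). This yields

$$\mathbb E(\widehat\Xi-\Xi)^2\lesssim\sum_l(u_l\gamma_l+u_l^2)/K_l. \tag{B.6}$$

By the choice of $K_l$,
$$\frac{\gamma_l^2+u_l^2}{K_l}\le\frac{2\gamma_lv_l}{sqp_l}+\frac{v_l^2}{(sqp_l)^2}\lesssim\frac{2^{-\kappa l}v^2}{sqp_l}+\frac{v_l^2}{s^2qp_l^2}.$$
Use $p_l\gtrsim2^{-\kappa l/2}$ in the first term and $p_l\gtrsim2^{-(L-l)/2}$ in the second. Both sums over $l$ are then geometric. Since $v_L\le2d_1/n$, (B.5), (B.6) and (3.2) give
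$$\mathbb E\big(\widehat\Xi-\langle\bar A_H,\bar A'_H\rangle\big)^2\lesssim\frac{v^2}{sq}+\frac{d_1^2}{N^2q}\lesssim\eta^4.$$
This completes the proof of (B.2).

**B.5. Level and Power.** The function $F$ is continuous, nonnegative and periodic, with average $1/4$. Therefore, for a standard normal $G$,
$$p_*:=\inf_{t\ge1}\mathbb EF(tG)>0.$$
Choose $q_0$ so that $(1-p_*)^{q_0}\le\alpha/2$.

Under $H_0$, a clash in Step 1 requires $|\langle\omega,(A_j-\theta_j)_{J_0}\rangle|>w_*/2$ for some $j$. By Lemma 3.4 and a union bound, an alarm has probability
$$O(q_0sv^3/w_*^6)=O(q_0/C_0^6).$$

If (B.1) fails, some pair satisfies $\|(\theta_i-\theta_j)_{J_0}\|>2w_*$. Then $\|(A_i-A_j)_{J_0}\|\ge w_*$ except with probability $O(C_0^{-6})$. Given such data, each repetition independently produces a clash with probability at least $p_*$.

Choose $C_0$ so that both $O(\cdot)$ bounds are at most $\alpha/2$. The type II error is then at most $\alpha$ whenever (B.1) fails.

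Under $H_0$, (B.1) holds and $\Delta=0$. So (B.2) gives $\Pr(T>C_1\eta^2)\le C_2/C_1^2$. Taking $C_1^2=2C_2/\alpha$ proves the level bound.

Finally, suppose that (B.1) holds and $\Delta\ge C\eta^2$, with $C\ge2C_1$. Then
$$\Pr(T\le C_1\eta^2)\le\Pr(|T-\Delta|\ge\Delta/2)\le4C_2(C^{-2}+C^{-1}),$$
which is at most $\alpha$ for large $C$. $\square$

## APPENDIX C: PROOF OF THEOREM 4.2

It suffices to treat each term of (3.1) separately, since the largest is at least $\eta^2/3$.

Let $a\in(0,1)$ be a small constant. Call a quantity *negligible* if it tends to zero with $a$, uniformly in $n,s,b$. For each term we construct two priors that lie in the null and the alternative, respectively, apart from negligible mass. We then show that the two induced laws of $(\mathcal R,M_1,\dots,M_s)$ have negligible Kullback–Leibler divergence. Pinsker's inequality and a small fixed choice of $a$ then give the theorem.

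All priors use only the first $d$ coefficients, for a dimension $d$ chosen below. Under the alternative, $\theta_j$ is a common vector plus $\delta W_j$. The $W_j$ are independent, with i.i.d. coordinates of density at most $1/2$.

Each of the $\lfloor s/2\rfloor d\ge sd/3$ differences $W_{2i-1,k}-W_{2i,k}$ lies in $[-a,a]$ with probability at most $a$. By Markov's inequality, with probability at least $1-2a$, at least half of them lie outside this interval. On that event,

$$4\Delta\ge\Delta^*/s\ge a^2d\delta^2/6. \tag{C.1}$$

**C.1. Two Auxiliary Lemmas.** The first lemma reduces regression to a normal means problem.

**Lemma C.1.** Consider the Gaussian sub-model with slopes in the span of $\phi_1,\dots,\phi_d$, where $d\log(2d)\lesssim n$. One can enlarge $\mathcal R$ to $\mathcal R'$, whose law does not depend on the slopes, with the following properties. Given $\mathcal R'$, the data of sub-population $j$ are a function of $G_j$, where the $G_j\sim N(\theta_j,I_d/n_j)$ are independent. The $n_j$ are functions of $\mathcal R'$, and $\mathbb En_j^2\lesssim n^2$.

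PROOF. Let $\Phi_j=(Z_i\phi_k(X_i))_{i,k}$ be the $n\times d$ design matrix of sub-population $j$, and put $n_j=n\vee(\|\Phi_j\|^2/\sigma^2)$. Given the designs, its response vector can be represented as $\Phi_jG_j+\widetilde\epsilon_j$, with an independent
$$\widetilde\epsilon_j\sim N(0,\sigma^2I-\Phi_j\Phi_j^T/n_j).$$
Add all designs and all $\widetilde\epsilon_j$ to $\mathcal R$.

The matrix $\Phi_j^T\Phi_j$ has mean $nI_d$. It is a sum of independent positive semidefinite matrices of norm at most $c_z^2c_\phi^2d$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives, for $t\ge8$,
$$\Pr(\|\Phi_j\|^2\ge tn)\le d\exp\Big(-\frac{tn}{c_z^2c_\phi^2d}\Big)\le d(2d)^{-c't}$$
for a constant $c'>0$. Integrating this tail proves $\mathbb En_j^2\lesssim n^2$. $\square$

Call $(U,W)$ *$\varrho$-correlated* if they are jointly Gaussian standard normal vectors with cross-covariance $\varrho I$. Part 1 below is the Gaussian strong data processing inequality (Erkip and Cover, 1998). Part 2 is the common-randomness argument of Hadar et al. (2019).

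**Lemma C.2.**

1. If $(U,W)$ is $\varrho$-correlated and $M-U-W$ is a Markov chain, then $I(M;W)\le\varrho^2I(M;U)$.
2. Let $M$ be a function of $U$ taking at most $2^b$ values, and let $P_\varrho$ be the law of $(M,W)$ at correlation $\varrho$. For $0\le\varrho\le\varrho'<1$,
$$\mathrm{KL}(P_{\varrho'}\|P_\varrho)\le\Big(\frac{\varrho'-\varrho}{1-\varrho}\Big)^2b.$$

PROOF. The channel $u\mapsto N(\varrho u,(1-\varrho^2)I)$ contracts divergence from $N(0,I)$ by the factor $\varrho^2$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry, Gentil and Ledoux, 2014, Chapter 5). Apply it to the law of $U$ given $M$, and average, to get part 1.

For part 2, write
$$U=\sqrt\varrho\,G+\sqrt{1-\varrho}\,U_1,\qquad W=\sqrt\varrho\,G+\sqrt{1-\varrho}\,W_1,$$
with $G$ standard normal and independent of $(U_1,W_1)$. If $(U_1,W_1)$ has correlation $0$, then $(U,W)$ has correlation $\varrho$. If it has correlation $t=(\varrho'-\varrho)/(1-\varrho)$, then $(U,W)$ has correlation $\varrho'$.

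The divergence between the two laws of $(G,M,W_1)$ equals $I(M;W_1\mid G)$, computed at correlation $t$. By part 1 it is at most $t^2I(M;U_1\mid G)\le t^2b$. Data processing finishes the proof. $\square$

**C.2. The First Term.** This is the second moment method of Ingster (1993). Take $d=D_*$ and $\delta^2=a/(n\sqrt{sd})$, so that
$$d\delta^2=a\psi(n\sqrt s)\le a\mu_d.$$
Under the null let $\theta_j=0$. Under the alternative let $\theta_j=\delta W_j$, with coordinates uniform on $[-1,1]$. Then $\|\beta_{0j}\|_{\mathcal H}^2\le a$, and (C.1) gives the required separation. If $\widetilde\theta_j$ is an independent copy of $\theta_j$, then

$$\mathbb E\exp(t\langle\theta_j,\widetilde\theta_j\rangle)\le\cosh^d(t\delta^2)\le\exp(dt^2\delta^4/2). \tag{C.2}$$

Put $y_0=c_\epsilon/2$, and let $Y\in\{\pm y_0\}$ with
$$\Pr(Y=y\mid X,Z)=\tfrac12\big(1+yZ\beta_{0j}(X)/y_0^2\big).$$
For small $a$ we have $|Z\beta_{0j}(X)|\le y_0$, so this is an admissible instance of (1.1) with $g_{0j}=0$. By (C.2), the chi-square divergence for the entire data satisfies
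$$1+\chi^2=\prod_j\mathbb E\big(1+\langle\theta_j,\widetilde\theta_j\rangle/y_0^2\big)^n\le\exp\big(a^2/(2y_0^4)\big).$$
Thus $\mathrm{KL}\le\log(1+\chi^2)$ is negligible.

In the Gaussian sub-model with $d\log(2d)\le n$, apply Lemma C.1. Given $\mathcal R'$, (C.2) with $t=n_j$ bounds $1+\chi^2$ for $G_j$. The divergence for the entire data is therefore at most $\sum_jd\delta^4\mathbb En_j^2/2\lesssim a^2$.

**C.3. The Second Term.** For the remaining two terms we work in the Gaussian sub-model. Let $W,W_1,\dots,W_s$ be independent $N(0,I_d)$ vectors. For $0<\delta\le\tau$, use the priors

$$\text{null: }\ \theta_j=\tau W,\qquad\text{alternative: }\ \theta_j=\sqrt{\tau^2-\delta^2}\,W+\delta W_j. \tag{C.3}$$

A single sub-population has the same law under both priors. Our choices will satisfy

$$d\tau^2\le a\mu_d,\qquad s\delta^4\le d\tau^4. \tag{C.4}$$

For $a\le\zeta/8$, the Markov and Chebyshev inequalities then give
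$$\Pr\big(\tau^2\|W\|^2>\zeta\mu_d/4\big)\le\frac{4a}\zeta,$$
$$\Pr\big(\max_j\delta^2\|W_j\|^2>\zeta\mu_d/4\big)\le\frac{2sd\delta^4}{(\zeta\mu_d/8)^2}\le\frac{128a^2}{\zeta^2}.$$
Since $\|\beta_{0j}\|_{\mathcal H}^2\le\|\theta_j\|^2/\mu_d$, both priors satisfy Assumption 3.2 apart from negligible mass.

For the second term take
$$d=d_0,\qquad \tau^2=a/n,\qquad \delta^2=\tau^2/\sqrt{sb}.$$
Then (C.4) holds, and $d\delta^2=a\,e(n)/\sqrt{sb}$, as (C.1) requires. Lemma C.1 applies because $d_0\lesssim\sqrt n$.

Condition on $\mathcal R'$, and put $x_j=n_j\tau^2$ and $t_j=(\tau^2+1/n_j)^{1/2}$. The pair $(G_j/t_j,W)$ has correlation $\varrho_j'=\tau/t_j$ under the null, and $\varrho_j=\sqrt{\tau^2-\delta^2}/t_j$ under the alternative. Moreover,
$$\frac{\varrho_j'-\varrho_j}{1-\varrho_j}\le\frac{\delta^2/\tau}{t_j-\tau}\le\frac{2n_jt_j\delta^2}\tau=\frac{2\delta^2}{\tau^2}\sqrt{x_j+x_j^2}.$$

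Reveal $W$ to the center. Under either prior the messages are independent given $W$. The divergence of $(W,M_1,\dots,M_s)$ is therefore the sum of the divergences of the pairs $(M_j,W)$. Applying part 2 of Lemma C.2 and averaging over $\mathcal R'$ gives
$$\mathrm{KL}\le\frac{4b\delta^4}{\tau^4}\sum_j\mathbb E(x_j+x_j^2)=\frac4s\sum_j\mathbb E(x_j+x_j^2)\lesssim a.$$

**C.4. The Third Term.** Let $d=d(N\sqrt b)$. If $d<sb$, then (2.1) gives
$$e(N\sqrt b)\le\mu_d\wedge\frac{\sqrt d}{n\sqrt s}\le\sqrt2\,\psi(n\sqrt s),$$
and Appendix C.2 already proves the bound.

So assume $d\ge sb$. Then $\mu_d\ge d/(N\sqrt b)\ge1/n$. Either $d\le d_0$, or Assumption 3.3 gives
$$d^{1+\kappa}\le c_\mu d_0^{2+\kappa}\lesssim n^{1+\kappa/2}.$$
In both cases $d\log(2d)\lesssim n$, so Lemma C.1 applies.

Use the priors (C.3) with $\delta^2=\tau^2=a/(N\sqrt b)$. Then (C.4) holds because $d\ge s$, and $d\delta^2=a\,e(N\sqrt b)$.

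Condition on $\mathcal R'$. Under the alternative the messages are independent, with the same marginals as under the null. The divergence of the null law from the alternative law thus equals $\sum_jI(M_j;M_{<j})$, computed under the null.

Under the null, the squared correlation between the standardized $G_j$ and $W$ is at most $x_j=n_j\tau^2$. Apply part 1 of Lemma C.2 to the chain $M_{<j}-W-G_j$, and then to each chain $M_i-G_i-W$:
$$I(M_j;M_{<j})\le I(G_j;M_{<j})\le x_jI(W;M_{<j})\le x_j\sum_{i<j}I(W;M_i)\le b\,x_j\sum_{i<j}x_i.$$
The third inequality uses the independence of the messages given $W$. Summing over $j$ and averaging over $\mathcal R'$ gives
$$\mathrm{KL}\lesssim bs^2n^2\tau^4=a^2.$$
This completes the proof of Theorem 4.2. $\square$

**C.5. Details for Remark 4.3.** Let $\mu_k\asymp k^{-2m}$ with $m\ge1$. In the range of $s$ considered by LCL, $D_*\log(2D_*)\le n$ for large $n$. So the Gaussian bound of Appendix C.2 applies. Their norm dominates $\|\cdot\|_2$. It remains to check their additional condition
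$$\operatorname{Var}(f(X)^2)\le\zeta\|f\|_2^4$$
for each difference $f=\beta_{0j}-\beta_{0(j+1)}$.

Under the prior of Appendix C.2, the $L^4(\mathbb P)$ norm of $f$ is a convex function of $(W_j,W_{j+1})\in[-1,1]^{2d}$. It has mean $O(\delta\sqrt d)$. Its Lipschitz constant is $O(\delta d^{1/4})$, because $\mathbb Ef_u(X)^4\le c_\phi^2d\|u\|^4$.

A convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its median by $t$ with probability at most $4\exp(-t^2/16)$ (Talagrand, 1995). Hence $\|f\|_4\lesssim\delta\sqrt d$ except with probability $4\exp(-c\sqrt d)$. Hoeffding's inequality gives $\|f\|_2^2\ge d\delta^2/3$ except with probability $\exp(-cd)$.

Since $d\asymp(n^2s)^{1/(4m+1)}$, a union bound over $j$ applies. For $\zeta$ above a constant, the condition holds for all differences with probability tending to one. $\square$
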